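# Depth of Bayesian Networks and the Limits of Generalized Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for learning Bayesian networks with latent variables search a restricted class of topologies, in the hope that the restriction costs few extra parameters. We show that the cost is exponential for generalized latent class (GLC) models, for models with exogenous latent variables, and for every class of bounded latent depth.

We give explicit latent class distributions, with $2^h$ classes on $n=\mathrm{poly}(h)$ binary variables, that have a network with $O(n)$ parameters. With $\lambda$ latent layers they need $2^{\tilde\Theta(h^{1/\lambda})}$ parameters, and as GLC models they need $2^{\tilde\Theta(\sqrt h)}$. The lower bounds allow an arbitrary acyclic graph on the observed variables, and they hold even at total variation distance $1-o(1)$. It follows that a minor-closed class of latent graphs represents all networks with polynomial overhead exactly when it contains every planar graph. Finally, the hierarchy collapses when independent coin flips are appended to the data: every network on binary data then has a GLC model of linear size.

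## 1 Introduction

A latent class (LC) model explains categorical data by one hidden variable. Hierarchical latent class (HLC) models use a tree of hidden variables instead (Zhang 2004). The GLC models of Chen, Hua and Liu keep the latent tree, but let each manifest variable have many latent parents and allow any acyclic graph on the manifest variables.

Chen, Hua and Liu say that a network ***dominates*** another if it has the same manifest distribution and no more parameters. They argue that flexible topology is what makes a model fit, and they use dominance to prune the search within the GLC class. This leaves open what is lost by searching that class at all. How flexible must a topology be before it dominates every Bayesian network, at least up to a polynomial?

If parameters are not counted, nothing is lost. In particular, latent variables can always be made exogenous, that is, parentless (Evans 2016). When parameters are counted, exponential gaps are known for LC models (Montúfar and Morton 2015). Martens and Medabalimi (2014) give a depth hierarchy for decomposable sum-product networks, and remark that none had been proved for other deep generative models. In complexity theory, good error-correcting codes are known to be hard to sample by bounded-depth circuits (Lovett and Viola 2012; Beck *et al.* 2012) and by hidden Markov chains (Chattopadhyay *et al.* 2022). Lovett and Viola also separate circuit depths for sampling.

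The ***key difficulty*** is that these lower bounds do not allow arbitrary links between manifest variables. Such links can carry out a computation of unbounded depth and treewidth. Indeed, some good codes have GLC models of linear size (Proposition 4.3).

The ***main contribution*** of this paper is a nearly exact trade-off between latent structure and number of parameters that holds for arbitrary manifest links. For our distributions, the logarithm of the least number of parameters is as follows, up to constant factors and an additive $O(\log n)$.

| Latent structure | At least | At most |
|---|---|---|
| $\lambda$ layers | $(h/\log n)^{1/\lambda}$ | $(h\log n)^{1/\lambda}$ |
| A tree of any depth (GLC) | $h^{1/2}$ | $(h\log n)^{1/2}$ |
| At most $D$ merges on a path | $h^{1/(D+2)}$ | $(h\log n)^{1/(D+2)}$ |
| Treewidth $\tau\ge1$, no manifest parents | $(h/\tau)^{1/2}$ | $(h\log n/\tau)^{1/2}$ |

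Each further layer thus gives an exponential saving. On these distributions, an arbitrarily deep latent tree is worth just two layers. The proof first shows that manifest links are nearly useless on sparse data. It then cuts the latent graph into independent pieces, and bounds the number of classes that such pieces can produce.

Section 4 identifies planarity as the exact threshold for polynomial dominance. Section 5 shows that appending pure-noise variables to the data makes GLC models as compact as unrestricted networks.

## 2 Latent Topologies

### 2.1 Basics of Bayesian networks

A network $M$ consists of a directed acyclic graph and a conditional probability table at each node. Node $v$ has $|v|\ge2$ states and parent set $Pa(v)$. Each node is latent or manifest, and $P_M$ is the joint distribution of the manifest nodes. Except in Theorem 4.1, the manifest nodes are binary and indexed by a set $I$ of size $n$. We identify binary vectors with subsets of $I$. Logarithms have base 2, and $\tilde\Theta$ hides powers of $\log n$.

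The dimension, or number of parameters, is
$$Dim(M)=\sum_v(|v|-1)\prod_{u\in Pa(v)}|u|.$$
We write $d=\lceil\log(2\,Dim(M))\rceil$. Then $d\ge 1+\log n$, and every node satisfies
$$|v|\prod_{u\in Pa(v)}|u|\le2^d,\qquad |Pa(v)|\le\sum_{u\in Pa(v)}\log|u|\le d-1. \tag{1}$$

As usual, we realize each node $v$ as a function of its parents and a finite noise variable $U_v$, with all noise variables independent.

### 2.2 Three measures of latent structure

- **Height.** $M$ has height at most $\lambda$ if every directed path whose inner nodes are all latent has at most $\lambda$ links. Networks with exogenous latent variables have height at most 1. If the latent nodes form $\lambda$ layers and have no manifest parents, the height is at most $\lambda$.
- **Merge depth.** A *merge node* is a latent node with at least two parents. $M$ has merge depth at most $D$ if every directed path of latent nodes contains at most $D$ merge nodes.
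- **Latent treewidth.** $M$ is *downward* if no latent node has a manifest parent. Its *latent graph* is the undirected graph of links between latent nodes. Its latent treewidth is the treewidth of this graph.

None of these measures restricts links between manifest nodes. A GLC model is a downward network whose latent nodes form a rooted tree, so it has merge depth 0. LC models, HLC models and factorial hidden Markov models also have merge depth 0.

### 2.3 Model quality metrics

We measure fit by the *overlap*
$$\mathrm{ov}(P,Q)=\sum_y\min\{P(y),Q(y)\},$$
which is one minus the total variation distance.

A class of networks is ***polynomially dominant*** if, for some fixed polynomial, every network $M$ has a counterpart $M'$ in the class with $P_{M'}=P_M$ and $Dim(M')\le\mathrm{poly}(Dim(M))$.

## 3 Dimension and Latent Depth

### 3.1 Sparse class distributions

**Definition 3.1** Let $q=2^m$ and $N\ge2$. Let $G_1,\dots,G_N$ be $m\times h$ matrices over $\mathbb F_2$, any two of which stack to a matrix of rank $2m$. Put $I=\{1,\dots,N\}\times\mathbb F_2^m$, so that $n=Nq$. For $f\in\mathbb F_2^h$ define
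$$A_f=\{(x,G_xf):1\le x\le N\}\subseteq I.$$
Fix $\rho\in[0,1/q]$. Draw a class $F$ uniformly from $\mathbb F_2^h$, and obtain $Y$ by flipping each coordinate of $A_F$ independently with probability $\rho$. The law of $Y$ is a *sparse class distribution*.

It is *$(\ell,L)$-separated* if, for every $\Lambda\subseteq I$ with $|\Lambda|\le\ell N$, at most $L$ classes $f$ satisfy $|A_f\cap\Lambda|\ge N/2$.

A sparse class distribution is an ordinary LC model with $2^h$ classes, and it is strictly positive when $\rho>0$. The rank condition says that the symbols $G_xF$ are uniform and pairwise independent.

Our main example uses the indicator vectors of Reed–Solomon codewords (Kautz and Singleton 1964). Let $\kappa\ge16$ be a power of two, and let $N=q=\kappa^3$. The classes are the polynomials of degree less than $\kappa$ over $\mathbb F_q$, and $G_x$ is evaluation at the $x$th field element. Call the resulting distribution $P_\kappa$, for any admissible $\rho$. It has
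$$n=\kappa^6,\qquad h=\kappa m=\tfrac12\kappa\log n.$$

The distribution $P_\kappa$ is $(\ell,q)$-separated for $\ell=q/(8\kappa)$, by the usual Johnson argument. Suppose that $L'$ sets $A_f$ each meet $\Lambda$ in at least $q/2$ points, and keep exactly $q/2$ of these points from each. Two kept sets share fewer than $\kappa$ points. Cauchy–Schwarz, applied to the number of kept sets through each point of $\Lambda$, gives
$$(L'q/2)^2\le\ell q\,(L'q/2+L'^2\kappa).$$
Hence $L'\le4\ell\le q$.

We can now state the main theorem and its converse.

**Theorem 3.2** Let $M$ be a network with $\mathrm{ov}(P_M,P_\kappa)\ge1/\kappa$.

a) If $M$ has height at most $\lambda$, then $d^{\lambda}>h/(40\log n)$.

b) If $M$ has merge depth at most $D$, then $d^{D+2}>h/40$.

c) If $M$ is downward with latent treewidth at most $\tau$, then $(\tau+1)d^2>h/40$.

**Theorem 3.3** A sparse class distribution with $h\le n$ is represented exactly by each of the following.

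a) A network of dimension $O(Nmh+n)$. For $P_\kappa$ this is $O(n)$.

b) For each $D\ge0$, a network of merge depth at most $D$ and height at most $D+2$ with $d\le(hm)^{1/(D+2)}+O(\log n)$. The bound for $D=0$ is also attained by a GLC model.

c) For each $\tau\ge2$, a downward network of latent treewidth at most $\tau$ with $d\le\sqrt{hm/(\tau-1)}+O(\log n)$.

For height 1, the defining LC model has $d\le h+O(\log n)$.

### 3.2 Silencing and cutting

For $i\in I$, let $R(i)$ be the set of manifest nodes $j\ne i$ that have a directed path to $i$ whose inner nodes are all latent. For $y\subseteq I$, put
$$\Gamma(y)=\{i:R(i)\cap y\ne\emptyset\}.$$

The *silenced network* $M^\circ$ is obtained by deleting every link that leaves a manifest node, and freezing that parent at 0 in the child's table. Run $M$ and $M^\circ$ with the same noise, and call their manifest outputs $Y$ and $Z$.

Suppose that $Y_j=0$ for all $j\in R(i)$. Induction in topological order shows that the two runs agree at $i$ and at every latent node that reaches $i$ through latent nodes. Therefore
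$$Y\setminus\Gamma(Y)\ \subseteq\ Z\ \subseteq\ Y\cup\Gamma(Y). \tag{2}$$

**Definition 3.4** Let $k$ and $p$ be positive integers, and put $g=3pk$. The network $M$ is *$(k,b,p)$-split* if $|R(i)|\le k$ for all $i$, and there are

- a set $B$ of latent nodes with at most $2^b$ joint states, and
- sets $J_1,\dots,J_g\subseteq I$, each of size at most $n/p$,

with the following property. In $M^\circ$, given any state of $B$ of positive probability, $Z$ is a function of independent finite random variables $W_1,\dots,W_g$. Moreover, the coordinate $Z_i$ of this function depends on $W_t$ only if $i\in J_t$.

**Lemma 3.5** Let $n\ge2p$, and let $d$ be any integer for which (1) holds. In the three cases of Theorem 3.2, $M$ is $(k,b,p)$-split with, respectively,

a) $k=d^\lambda$ and $b=2pk$;

b) $k=d^{D+1}$ and $b=2pkd$;

c) $k=d$ and $b=2p(\tau+1)d^2$.

The sets $J_t$ do not depend on the entries of the tables.

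**Proof:** Put $\theta=n/(2p)\ge1$. In each case we find $B$ and a family of *sources*: random variables that are independent given the state of $B$, and that together with this state determine $Z$. The *reach* of a source is a set of coordinates outside which it does not affect $Z$. Each reach will have size at most $\theta$, and the sizes will sum to at most $kn$.

This suffices. Add sources to a group until their reach sizes sum to more than $\theta$, and then start a new group. Each group reaches at most $2\theta=n/p$ coordinates. There are at most $kn/\theta+1\le g$ groups. Take them as the $W_t$, adding constant variables if necessary.

We use one elementary fact.

(∗) *In a rooted forest with nonnegative node weights of total $w$, one can delete at most $w/\theta$ nodes so that every remaining component has weight at most $\theta$. No node is deleted from a tree of weight at most $\theta$.*

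To prove it, repeatedly delete a lowest node whose current subtree has weight above $\theta$, and set that subtree aside. Each step sets aside weight greater than $\theta$.

• **Bounded height.** By (1), at most $(d-1)^j$ paths with $j$ links end at a given node. Since $\sum_{j=1}^\lambda(d-1)^j\le k-1$, we have $|R(i)|\le k$. Applying (1) to the first node of each path with $j-1$ links also gives
$$\sum_{u\text{ a latent ancestor of }i\text{ in }M^\circ}\log|u|\ \le\ \sum_{j=1}^{\lambda}(d-1)^j\ \le\ k-1.$$

Let $B$ consist of the latent nodes with more than $\theta$ manifest descendants in $M^\circ$. Summing over $i$ gives $\sum_{u\in B}\log|u|\le kn/\theta=2pk$.

In $M^\circ$, the set $B$ contains the parents of all its members. Its state is therefore independent of the noise variables $U_v$ with $v\notin B$, which we take as sources. A latent node's noise reaches only its manifest descendants, and $U_i$ reaches only $i$. The reach sizes sum to at most $(k-1)n+n$.

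• **Bounded merge depth.** Trace paths backward from $i$ through latent nodes. Each path can branch only at $i$ and at no more than $D$ merge nodes. Hence $|R(i)|\le(d-1)^{D+1}\le k$.

Now work in $M^\circ$. Call a link an *exit* if it enters a merge node or a manifest node. Deleting the exits leaves a rooted forest on the latent nodes. The root of each tree is either parentless in $M^\circ$ or a merge node.

A *route* is a directed path that starts with an exit and ends at a manifest node. A route contains at most $D+1$ exits. At most $(d-1)^j$ routes with $j$ exits end at $i$, so at most $k-1$ routes end at $i$ in all.

Give each latent node a weight equal to the number of routes that start there. Let $B$ be the set deleted by (∗). Then $|B|\le2pk$, so $B$ has at most $2^{2pkd}$ joint states. Call a tree *heavy* if its weight exceeds $\theta$, and let $H\supseteq B$ be the union of the heavy trees.

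Suppose that $u$ is a parent of the root of a heavy tree. Every route starting in that tree extends backward, through the root, to a distinct route starting at $u$. So $u$ alone has weight above $\theta$, and hence $u\in B$.

Thus $H$ contains the parents of all its members, and its joint law is the product of their tables. Once $B$ is fixed, each of these tables involves at most one component of the forest with $B$ removed. The states of the components inside $H$ are therefore conditionally independent.

The sources are:

- the state of each component inside $H$;
- the noise vector of each tree that is not heavy;
- each $U_i$ with $i\in I$.

Sources of the last two kinds are independent of each other and of the state of $H$.

To find the reaches, evaluate $Z_i$ by recursing to parents and stopping at nodes of $H$. Every link from $H$ to its complement is an exit. Every path from a tree to $i$ also leaves that tree by an exit. So the source of a component, or of a tree that is not heavy, is used only if a route to $i$ starts there. Its reach size is at most its weight, which is at most $\theta$. The reach sizes sum to at most $(k-1)n+n$.

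• **Bounded treewidth.** Here $R(i)\subseteq Pa(i)$, so $|R(i)|\le d$. Take a tree decomposition of the latent graph with bags of at most $\tau+1$ nodes. Enlarge each bag by the parents of its members.

The bags containing a given node still form a subtree, because a parent and its child shared an original bag. Each latent family $\{v\}\cup Pa(v)$ now lies in a bag. By (1), each bag has at most $2^{(\tau+1)d}$ joint states.

Weight each latent node by its number of manifest children, and place this weight on one bag containing the node. The total weight is at most $(d-1)n$. Apply (∗) to the decomposition tree, and let $B$ be the union of the deleted bags. There are at most $2pd$ of them, which gives the stated $b$.

Each latent node outside $B$ has all its bags in one remaining component of the decomposition tree. This divides these nodes into parts of weight at most $\theta$. Each latent family meets at most one part, so the parts are independent given $B$. The sources are the states of the parts and the $U_i$ with $i\in I$. Their reach sizes sum to at most $dn$. ■

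Fixing a few influential inputs is a standard step in sampling lower bounds (Viola 2012), as is cutting a chain into segments (Chattopadhyay *et al.* 2022). The point of the route weights is that they prevent this conditioning from creating dependence at merge nodes.

### 3.3 Counting classes (Proof of Theorem 3.2)

We use the Loomis–Whitney inequality for product measures, a case of the inequality of Finner (1992). Let $\mu$ be a product probability measure on a finite space with $g\ge2$ coordinates. For an event $E$, let $E^t$ be the set of points that agree with some point of $E$ outside coordinate $t$. Then
$$\mu(E)^{g-1}\le\prod_{t=1}^g\mu(E^t). \tag{3}$$

**Lemma 3.6** Let $M$ be $(k,b,p)$-split, and let $(\mathcal E_f)$ be a finite family of subsets of $\{0,1\}^I$. Suppose that, for every $t$ and every vector $z$, at most $L$ of the $\mathcal E_f$ contain a vector agreeing with $z$ outside $J_t$. Then
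$$\sum_f\min\{2^{-h},\Pr(Z\in\mathcal E_f)\}\le L\,2^{-(h-b)/g}.$$

**Proof:** Put $\alpha=1-1/g$. Fix a state $c$ of $B$ with probability $\pi_c>0$. Let $\mu_c$ be the conditional law of $(W_1,\dots,W_g)$, and let $E_f$ be the event $Z\in\mathcal E_f$.

Changing $W_t$ changes $Z$ only on $J_t$. So each point lies in at most $L$ of the events $E_f^t$, and $\sum_f\mu_c(E_f^t)\le L$. By (3) and the arithmetic–geometric mean inequality,
$$\sum_f\mu_c(E_f)^\alpha\le\frac1g\sum_t\sum_f\mu_c(E_f^t)\le L.$$
The function $s\mapsto s^\alpha$ is subadditive and concave, so
$$\sum_f\Pr(Z\in\mathcal E_f)^\alpha\le L\sum_c\pi_c^\alpha\le L\,2^{b/g}.$$
Finally, $\min\{2^{-h},s\}\le2^{-h/g}s^\alpha$ for every $s\ge0$. ■

**Lemma 3.7** Let $P$ be an $(\ell,L)$-separated sparse class distribution, and let $M$ be $(k,b,8)$-split. Then
$$\mathrm{ov}(P_M,P)\le\frac{4k}{\ell}+\frac{12k}{q}+\frac{192k}{N}+L\,2^{-(h-b)/(24k)}. \tag{4}$$

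**Proof:** Here $g=24k$. Call a pair $(f,y)$ *good* if

1. $|y\cup\Gamma(y)|\le\ell N$;
2. at most $N/4$ points of $A_f$ lie outside $y\setminus\Gamma(y)$;
3. $|A_f\cap J_t|\le N/4$ for all $t$.

First draw $(F,Y)$ as in Definition 3.1.

Since $\Pr(j\in Y)\le2/q$, the mean of $|Y\cup\Gamma(Y)|$ is at most $2N+2kN$. By Markov's inequality, condition 1 fails with probability at most $4k/\ell$.

For $i\ne j$, pairwise independence gives $\Pr(i\in A_F,\ j\in Y)\le2/q^2$. The mean number of points counted in condition 2 is thus at most $N/q+2nk/q^2\le3kN/q$. So condition 2 fails with probability at most $12k/q$.

The count $|A_F\cap J_t|$ is a sum of $N$ pairwise independent indicators. Its mean and variance are at most $N/8$. By Chebyshev's inequality and a union bound, condition 3 fails with probability at most $8g/N=192k/N$.

Let $\mathcal G_f=\{y:(f,y)\text{ is good}\}$. Write $P(y)=\sum_f\Pr(F=f,Y=y)$ and separate the good pairs from the others. This gives
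$$\mathrm{ov}(P_M,P)\le\Pr\big((F,Y)\text{ is not good}\big)+\sum_f\min\{2^{-h},P_M(\mathcal G_f)\}. \tag{5}$$

Only classes satisfying condition 3 contribute to the sum. For each such class define
$$\mathcal E_f=\{z:\ |z|\le\ell N,\ |z\cap A_f|\ge3N/4\}.$$
By (2), whenever the output of $M$ lies in $\mathcal G_f$, the silenced output $Z$ lies in $\mathcal E_f$. Hence $P_M(\mathcal G_f)\le\Pr(Z\in\mathcal E_f)$.

If $z$ agrees outside $J_t$ with a member of $\mathcal E_f$, then $z\setminus J_t$ has at most $\ell N$ points and contains at least $N/2$ points of $A_f$. By separation, this holds for at most $L$ classes. Lemma 3.6 now bounds the sum in (5). ■

To prove Theorem 3.2, suppose that one of its conclusions fails. Apply the corresponding case of Lemma 3.5 with $p=8$. Since $1\le\log n\le d$, in each case we obtain
$$b+24k\log n\le h.$$
It follows that $k\le\kappa/48$, and that the last term of (4) is at most $q/n=\kappa^{-3}$. With $\ell=\kappa^2/8$ and $N=q=\kappa^3$, inequality (4) gives
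$$\mathrm{ov}(P_M,P_\kappa)\le\frac{2}{3\kappa}+\frac{17}{4\kappa^2}+\frac1{\kappa^3}<\frac1\kappa, \tag{6}$$
because $\kappa\ge16$. This contradiction proves Theorem 3.2. ■

### 3.4 Matching constructions (Proof of Theorem 3.3)

The rows of the matrices $G_x$ are $Nm$ linear forms in the bits of $F$.

• **No restriction.** Start from $h$ fair bits, and compute the forms with at most $Nmh$ two-input XOR nodes. For each $x$, compute the $q$ indicators of the value of $G_xF$ with $O(q)$ two-input gates. Each manifest node is a noisy copy of one indicator.

• **Merge depth $D$.** Let $a=\lceil(hm)^{1/(D+2)}\rceil$. Divide $F$ into $\lceil h/a\rceil$ blocks of at most $a$ bits, and make each block a single parentless node. For each form, give each block a binary child that holds its contribution to the form.

Add up the contributions through $D$ layers of XOR nodes with at most $a$ parents, omitting nodes that would have only one parent. Each form is then the sum of $\lceil h/a^{D+1}\rceil$ bits. The manifest node $(x,s)$ reads these bits for the $m$ forms of $G_x$, tests whether $G_xF=s$, and applies the flip. It has at most $mh/a^{D+1}+m\le a+m$ binary parents.

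There are $O(Nmh+n)$ nodes, each with at most $2^{a+m}$ parameters, as required. For $D=0$, give the blocks a common binary parent that they ignore. This produces a GLC model.

• **Treewidth $\tau$.** Use blocks of at most $a=\lceil\sqrt{hm/(\tau-1)}\rceil$ bits, arranged in groups of at most $\tau-1$ blocks. For each form and each group, a chain of binary nodes adds the contributions of the blocks one at a time. Bags consisting of a group and two consecutive chain nodes give treewidth at most $\tau$. A manifest node reads $m\lceil h/(a(\tau-1))\rceil\le a+m$ chain ends, and the same count applies. ■

**Remarks.** a) For a sufficiently large constant $c$, the least height at which $P_\kappa$ has dimension at most $n^c$ is $(1/6+o(1))\log n/\log\log n$. The same holds for merge depth. b) Theorem 3.2 applies to exact models of every distribution within total variation distance $1/2$ of $P_\kappa$. The lower bounds therefore do not depend on an exact coincidence of parameters.

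## 4 Consequences for Dominance

### 4.1 Planarity is the threshold

**Theorem 4.1** Let $\mathcal K$ be a class of graphs closed under taking minors. The downward networks with latent graph in $\mathcal K$ are polynomially dominant if and only if $\mathcal K$ contains every planar graph. If it does not, they need dimension $2^{\Omega(\sqrt h)}$ to represent $P_\kappa$.

**Proof:** Graphs that exclude a fixed planar minor have bounded treewidth (Robertson and Seymour 1986). So if $\mathcal K$ omits a planar graph, Theorems 3.2(c) and 3.3(a) apply.

For the converse we use the standard crossover construction. Let $S=Dim(M)$. Then $M$ has at most $S$ nodes and $S$ links, and each node has at most $2S$ states. Make every node latent, and attach a manifest copy to each formerly manifest node.

Draw the latent nodes in general position, with all links straight and pointing upward. At each crossing insert a node that stores the pair of values carried by the two links. Just after it, insert on each link a node that extracts that link's value.

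The result is acyclic and downward, has a planar latent graph, and has the same manifest distribution. There are at most $S^2$ crossings, each costing $O(S^4)$ parameters. The dimension is $O(S^6)$. ■

### 4.2 A larger gap for GLC models

Random matrices improve the lower bound as a function of $n$.

**Theorem 4.2** For infinitely many $n$ there is a distribution on $n$ binary variables with a network of dimension $O(n^{4/3}\log n)$ and the following property. For each fixed $\gamma>0$, every GLC model having overlap at least $\gamma$ with it has dimension $2^{\Omega(n^{1/3})}$.

**Proof:** Take $q=2^m\ge256$, $h=N=q^2$ and $\ell=q/256$, so that $n=q^3$. Choose the $G_x$ independently and uniformly. The rank condition fails with probability at most $N^22^{2m-h}$.

To prove separation we follow Zyablov and Pinsker (1981). Fix $\Lambda$ with $|\Lambda|\le\ell N$. For $f\ne0$, the count $X=|A_f\cap\Lambda|$ is a sum of $N$ independent indicators and has mean at most $N/256$. By the arithmetic–geometric mean inequality, $\mathbb E\,256^X\le2^N$. Hence $\Pr(X\ge N/2)\le2^{-3N}$.

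These events are independent for linearly independent classes. So the probability that some $\Lambda$ admits $q$ linearly independent classes with $X\ge N/2$ is at most
$$2^n\,2^{hq}\,2^{-3Nq}=2^{-n}.$$
Some choice of matrices therefore satisfies the rank condition and is $(\ell,2^q)$-separated. Theorem 3.3(a) gives the small network.

A GLC model is $(d,16d^2,8)$-split. If $d\le\varepsilon q$ with $\varepsilon\le1/50$, then $(h-16d^2)/(24d)\ge2q$. By (4), its overlap is at most $1037\varepsilon+2^{-q}$. This is below $\gamma$ for small $\varepsilon$ and large $q$. ■

### 4.3 What manifest links do gain

Chen, Hua and Liu added manifest links to improve on latent structure (LS) models, which are GLC models without such links. On dense data this change can save exponentially many parameters.

**Proposition 4.3** Consider any family of binary linear codes of length $n$ with rate and relative distance bounded below by positive constants. The smallest LS model of the uniform distribution on the code has dimension $2^{\Theta(\sqrt n)}$. For some such family there are GLC models of dimension $O(n)$.

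**Proof:** Let the code have $2^h$ words and distance greater than $n/p$, with $p$ constant. In an LS model $Y=Z$. Apply Lemmas 3.5(b) and 3.6, taking the $\mathcal E_f$ to be the single codewords and $L=1$. The overlap is at most $2^{-(h-2pd^2)/(3pd)}$, so an exact model has $2pd^2\ge h$.

For the upper bound, use blocks of $\lceil\sqrt h\rceil$ message bits as in Section 3.4, and let each manifest node add their contributions.

Spielman (1996) constructs codes of constant rate and relative distance with XOR encoding circuits of linear size. Append the values of all inputs and gates to each codeword. The rate and relative distance remain bounded below, and the circuit is now a network on manifest nodes alone. Adding an ignored latent root gives a GLC model of linear dimension. ■

## 5 Collapse under Independent Noise

Let $\mathcal U_r$ denote $r$ independent fair coins. Appending coins to the data cannot reduce the dimension of the smallest unrestricted network, since the coins could simply be declared latent. For GLC models it can remove the whole exponential gap.

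**Theorem 5.1** Let $M$ be any network with binary manifest nodes and dimension $S$. For every $r\ge9S$, the distribution $P_M\otimes\mathcal U_r$ has a GLC model of dimension at most $35r$. It also has a network of height 1 with the same bound.

**Proof:** We first replace $M$ by a binary network with at most two parents per node. Represent each node by the indicators of its states. For a node with $t$ states and $\pi$ parent configurations, use

- at most $2\pi$ AND gates to compute the indicators of the configurations, one parent at a time;
- $\pi(t-1)$ biased coins and at most $2\pi(t-1)$ gates to draw a state from each row of the table, choosing the first successful coin, or the last state if none succeeds;
- at most $2\pi t$ gates to select the draw belonging to the actual configuration.

This is at most $9\pi(t-1)$ nodes, so at most $9S$ in total. Declare all of them latent, and attach each manifest variable as a copy of one indicator. Call the latent bits $X_v$ and their tables $p_v$, and let $r_0\le r$ be their number.

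Next we mask each bit with a one-time pad, as in circuit randomization (Beaver 1991). Introduce independent fair latent bits $K_v$, and replace $X_v$ by a *manifest* bit $C_v$ with table
$$\Pr\big(C_v=c\mid K_v,(C_u,K_u)_{u\in Pa(v)}\big)=p_v\big(c\oplus K_v\mid(C_u\oplus K_u)_{u\in Pa(v)}\big).$$
An original manifest variable that copied $X_v$ now outputs $C_v\oplus K_v$.

For a fixed vector $c$, summing over the pads $K$ is the same as summing over $X=c\oplus K$. Hence $\Pr(Y=y,C=c)=2^{-r_0}P_M(y)$. Add $r-r_0$ unused coins.

The only latent nodes are the pads, so the height is 1. Joining the pads in a chain of ignored links gives a GLC model. Each $C_v$ costs at most 32 parameters, each pad at most 2, and each original manifest variable 4. Since $n\le S$, the total is at most $34r+4n\le35r$. ■

Thus $P_\kappa$ needs a GLC model of dimension $2^{\Omega(\sqrt h)}$, while $P_\kappa\otimes\mathcal U_r$ has one of dimension $O(n)$ for some $r=O(n)$. For large $\kappa$, every smallest GLC model of the product has a directed path from a coin to a variable of $P_\kappa$. Otherwise the coins could be deleted. Setting aside variables that are independent of everything else is therefore an unsafe pruning rule for GLC models.

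A few coins are not enough.

**Proposition 5.2** Let $M$ be a GLC model on the variables of $P_\kappa$ and $r$ further binary manifest variables. If its marginal on the former has overlap at least $1/\kappa$ with $P_\kappa$, then
$$16d^2+24d(r+\log n)>h.$$
In particular, polynomial dimension requires $r=\Omega(n^{1/6})$.

**Proof:** For $u\in\{0,1\}^r$, form $M_u$ by deleting the further variables and freezing them at $u$ in their children's tables. Dropping factors that are at most 1 gives $P_M(y,u)\le P_{M_u}(y)$.

All the $M_u$ have the same graph. They are therefore $(d,16d^2,8)$-split with the same sets $R(i)$ and $J_t$, and have the same good pairs in Lemma 3.7. In (5), bound the probability of $\mathcal G_f$ by $\sum_uP_{M_u}(\mathcal G_f)$. This multiplies only the last term of (4), by $2^r$. If the stated inequality failed, that term would be at most $q/n$ and we would have $d\le\kappa/48$. Then (6) would give a contradiction. ■

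## 6 Conclusions

No pruning operations can reduce all Bayesian networks to GLC form, or to any bounded latent depth, at polynomial cost. For explicit latent class distributions we have determined the cost of each restriction, up to logarithmic factors in the exponent. Planar latent graphs remove the obstruction, and so does appending enough independent noise.

These results concern tabular networks and the standard parameter count. They do not cover compactly parametrized nodes with many parents, such as sigmoid units. We also leave open whether the exponent $n^{1/3}$ in Theorem 4.2 can be raised to $n$.

## References

Beaver, D. (1991). Efficient multiparty protocols using circuit randomization. *CRYPTO '91*.

Beck, C., Impagliazzo, R., and Lovett, S. (2012). Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits. *FOCS 2012*.

Chattopadhyay, E., Goodman, J., and Zuckerman, D. (2022). The space complexity of sampling. *ITCS 2022*.

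Chen, Y., Hua, D., and Liu, F. Dominance of Bayesian networks and efficient learning of generalized latent class models.

Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20.

Kautz, W. H. and Singleton, R. C. (1964). Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10.

Lovett, S. and Viola, E. (2012). Bounded-depth circuits cannot sample good codes. *Computational Complexity*, 21.

Martens, J. and Medabalimi, V. (2014). On the expressive efficiency of sum product networks. arXiv:1411.7717.

Montúfar, G. and Morton, J. (2015). When does a mixture of products contain a product of mixtures? *SIAM Journal on Discrete Mathematics*, 29.

Robertson, N. and Seymour, P. D. (1986). Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory B*, 41.

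Spielman, D. A. (1996). Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, 42.

Viola, E. (2012). The complexity of distributions. *SIAM Journal on Computing*, 41.

Zhang, N. L. (2004). Hierarchical latent class models for cluster analysis. *Journal of Machine Learning Research*, 5.

Zyablov, V. V. and Pinsker, M. S. (1981). List concatenated decoding. *Problemy Peredachi Informatsii*, 17.
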